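# Capacity Bounds for 3D First Arrival Position Channels under an Incompressible Flow Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo, Lee and Hsieh bounded the covariance-constrained capacity of the three-dimensional first arrival position channel with a uniform vertical drift. We determine how much can be gained when this drift is replaced by any steady incompressible flow of no greater local cost. Suppose that the Péclet number is at least one and that the permitted input spread is at least the link distance. If the local $L^p$ mean of the speed is at most the original speed, and the peak speed is at most $K$ times the original speed, then the largest gain is $\log\min\{p/(p-1),\,1+\log K\}$ nats, up to an absolute additive constant. In this regime, uniform drift is therefore optimal within a constant at equal kinetic energy, while the gain at equal mean speed grows as $\log\log K$. For all channel parameters, a cost growing as $v\log^\alpha v$ in the speed $v$ keeps the capacity bounded if and only if $\alpha>1$.

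## I. Introduction

In diffusive molecular communication (MC), a message can be carried by the release time of a molecule [1] or by its release position [2], [3]. With an absorbing planar receiver, the second choice gives the first arrival position (FAP) channel.

Lo, Lee and Hsieh [4] studied the vertically-drifted FAP (VDFAP) channel, in which a uniform flow of normalized speed $|u|$ carries the molecule across a gap of width $\lambda$. They bounded its 3D capacity $C_{\rm VD}$ from both sides under the constraint $\mathbb E[XX^{\mathsf T}]\preceq\Sigma$; see also [5]. Under a total power constraint $P$, Lee [6] showed that the Gaussian maximum-entropy upper bound is tight up to $O(P^{-4})$. At high power, little is thus left to gain from a better input. Chou et al. [7] optimized the time waveform of an applied field to enhance the received signal.

We ask how much can be gained from a better *flow*. For a steady incompressible velocity field $b$, let

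$$
C(b)=\sup_{\mathbb E[XX^{\mathsf T}]\preceq\Sigma} I(X;Y), \tag{1}
$$

where $X$ and $Y$ are the release and arrival positions. Let $C_{p,K}$ be the supremum of $C(b)$ over flows with peak speed at most $K|u|$ whose $L^p$ mean speed on every cube of side $\lambda$ is at most $|u|$. We prove that, for $\lambda|u|\ge1$ and $\Sigma\succeq\lambda^2\mathbb I_2$,

$$
C_{p,K}=C_{\rm VD}+\log\min\Big\{\frac p{p-1},\,1+\log K\Big\}+O(1). \tag{2}
$$

The error is bounded independently of all parameters. We also show that a budget on $|b|\log^\alpha|b|$ bounds the capacity for $\alpha>1$ and fails to do so for $\alpha\le1$.

A heuristic explains the logarithms. A jet of width $a$ and speed $v$ retains a molecule over the distance $\lambda$ when $va^2\gtrsim\lambda$. In three dimensions $va^2$ is the flux of the jet, so narrowing it appears to save nothing. However, planar Brownian motion returns to a small disc many times before leaving its neighborhood, and this saves a logarithmic factor.

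The closest mathematical work concerns local boundedness for elliptic equations with divergence-free drift. In three dimensions this holds for $b\in L^p$ with $p>1$, by an argument of Kontovourkis [8] that works on well-chosen spheres; see also [9]. Albritton and Dong [10] gave quantitative estimates and a counterexample at $p=1$ that is singular along a line. We borrow both the use of spheres and the idea of concentrating the flow near a line. The estimate in [10, Thm. 2.1] involves a higher power of the drift strength, whereas (2) requires a linear dependence with the right order in $p$ and $K$. Incompressible flows have also been optimized for heat transport [11] and compared with pure diffusion at a fixed time [12]. We know of no published counterpart of (2) or of the threshold $\alpha=1$.

Section II specifies the model. Section III develops a mean-value inequality for incompressible flows. Section IV proves the capacity bounds, and Section V concludes. Three technical proofs are given in the appendices.

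## II. System Model

The transmitter is the plane $x_3=\lambda$ and the receiver is the plane $x_3=0$. We keep the idealizations of [4]:

- The release position $X\in\mathbb R^2$ is controlled exactly.
- Molecules cross the transmitter plane freely and move independently.
- The receiver absorbs a molecule at first contact and observes only its position $Y\in\mathbb R^2$.

As in [4], velocities are divided by the variance rate of the diffusion. After rescaling time, a molecule follows

$$
dZ_t=b(Z_t)\,dt+dW_t,\qquad Z_0=(X,\lambda),
$$

where $W$ is a standard Brownian motion in $\mathbb R^3$. The generator is $\mathcal L=\frac12\Delta+b\cdot\nabla$. A *flow* is a smooth bounded field $b$ on $\mathbb R^3$ with $\operatorname{div}b=0$. No momentum equation is imposed on it. If the molecule never arrives, $Y$ is an erasure symbol. Throughout, $|u|>0$ and $\Sigma\succ0$.

A *cost* is a function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(v)/v$ nondecreasing. A flow is *admissible* if

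$$
\frac1{\lambda^3}\int_Q\varphi\Big(\frac{|b|}{|u|}\Big)\le1 \tag{3}
$$

for every axis-parallel cube $Q\subset\{x_3\ge0\}$ of side $\lambda$. The budget is local because an average over all of space would not restrict the flow near the origin. The VDFAP flow $b=-|u|e_3$ satisfies (3) with equality for every cost.

We write $C_\varphi$ for the supremum of (1) over admissible flows. For $1\le p<\infty$ and $1\le K\le\infty$, the quantity $C_{p,K}$ corresponds to the cost $\varphi_{p,K}$ that equals $v^p$ for $v\le K$ and $\infty$ otherwise. Put

$$
s=\lambda|u|,\qquad \Gamma=\min\Big\{\frac p{p-1},\,1+\log K\Big\},\qquad C_0=\frac12\log\det\Big(\frac{|u|}{\lambda}\Sigma\Big).
$$

Here $s$ is the Péclet number. The VDFAP noise has covariance $(\lambda/|u|)\mathbb I_2$ [4, Sec. III]. A Gaussian input, together with the maximum-entropy bound on the noise, therefore gives

$$
C_{\rm VD}\ge C_0. \tag{4}
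$$

Logarithms are natural. The constants in $\lesssim$, $\gtrsim$ and $O(1)$ are absolute. In all proofs we rescale so that $\lambda=1$, which replaces $|u|$ by $s$ and $\Sigma$ by $\Sigma/\lambda^2$.

## III. A Mean-Value Inequality for Incompressible Flows

Associate with a cost the quantities

$$
\Theta=1+\int_1^\infty\frac{\log(e\varphi(v)/v)}{\varphi(v)}\,dv,\qquad
\omega(y)=y+\int_1^\infty\min\Big\{\frac yv,\frac1{\varphi(v)}\Big\}\,dv,
$$

where both integrands are zero when $\varphi(v)=\infty$. In this section $\Theta<\infty$. For $0<x\le1$ we have $\sum_{k\ge0}\min\{4^{-k},x\}\lesssim x\log(e/x)$. Taking $x=v/\varphi(v)$ gives

$$
\sum_{k\ge0}\omega(4^{-k})\lesssim\Theta. \tag{5}
$$

### A. A Weighted Poincaré Inequality on Spheres

Fix $U\ge1$ and set $w=\max\{U,|b|\}$. Since $\varphi(v)\ge v$ for $v\ge1$,

$$
1\le w\le U\big(1+\varphi(|b|/U)\big). \tag{6}
$$

The next lemma uses the duality between exponential integrability and $L\log L$, which is familiar from planar spectral estimates [13].

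**Lemma 1.** Let $S$ be a sphere with radius in $[1/2,1]$. Let $E\subset S$ satisfy $U\int_E(1+\varphi(|b|/U))\le m\le1$. Let $g\ge0$ be Lipschitz on $S$, and suppose that $F=\{g>0\}$ lies in $E$ and has $\int_Fw\le my$ for some $y\in(0,1]$. Then

$$
\int_Sg^2\lesssim my\int_S|\nabla_Sg|^2,\qquad
\int_Swg^2\lesssim m\,\omega(y)\int_S|\nabla_Sg|^2 .
$$

*Proof.* By (6), $F$ has area $|F|\le1$, which is less than half the area of $S$. We may assume $g\not\equiv0$ and normalize $\int_S|\nabla_Sg|^2=1$.

Subsets of $F$ satisfy the isoperimetric inequality $\text{perimeter}^2\ge2\pi\cdot\text{area}$. By the Pólya–Szegő argument, the decreasing rearrangement of $g$ on a planar disc of area $|F|$ has Dirichlet integral at most $2$. Moser's inequality [14] states that $\int_De^{4\pi h^2}\lesssim|D|$ for a planar disc $D$ and $h\in H_0^1(D)$ with $\int|\nabla h|^2\le1$. Hence

$$
\int_Fe^{g^2}\lesssim|F|\le my/U.
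$$

This proves the first claim.

Young's inequality gives $wg^2\le w\log(w/U)+Ue^{g^2}$. Since $\varphi(v)/v$ is nondecreasing,

$$
\int_Fw\log\frac wU=\int_1^\infty\frac{dv}v\int_{F\cap\{|b|>Uv\}}|b|
\le\int_1^\infty\min\Big\{my,\frac{mv}{\varphi(v)}\Big\}\frac{dv}v .
$$

Adding the two contributions proves the second claim. ∎

### B. The Mean-Value Inequality

Iterating Lemma 1 shows that a solution cannot be large at a point unless one of its superlevel sets uses a definite share of the budget.

**Lemma 2.** Let $b$ be a flow and $U\ge1$. Suppose that $\mathcal Lf=0$ near the closed unit ball $\overline{B_1}$, that $0\le f\le8$ on $B_1$, and that $f(0)=1$. Then

$$
U\Theta\int_{B_1\cap\{f>1/4\}}\big(1+\varphi(|b|/U)\big)\gtrsim1 .
$$

The proof is in Appendix A.

**Proposition 1.** Let $b$ be a flow and $U\ge1$. If $f\ge0$ and $\mathcal Lf=0$ near the closure of the ball $B=B_{1/2}(z_0)$, then

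$$
f(z_0)\lesssim U\Theta\int_Bf\,\big(1+\varphi(|b|/U)\big). \tag{7}
$$

*Proof.* Assume $f(z_0)>0$. Let $z$ maximize $(\frac12-|z-z_0|)^3f(z)$ on $\overline B$, and put $\delta=\frac12(\frac12-|z-z_0|)$. Then $f\le8f(z)$ on $B_\delta(z)$, and $\delta^3f(z)\ge f(z_0)/64$.

Apply Lemma 2 to $f(z+\delta\,\cdot)/f(z)$, whose drift is $\delta b(z+\delta\,\cdot)$. Since $\varphi(\delta|b|/U)\le\varphi(|b|/U)$, we obtain

$$
U\Theta\int_{B_\delta(z)\cap\{f>f(z)/4\}}\big(1+\varphi(|b|/U)\big)\gtrsim\delta^3 .
$$

Multiplying by $f(z)/4$ gives (7). ∎

## IV. Bounds on the Capacity under a Flow Budget

### A. Lower Bound

The construction uses thin vertical jets. We cluster them as in a generalized Cantor set, a standard example in logarithmic potential theory. A molecule that escapes from one jet is then likely to be carried to the receiver by a nearby jet.

**Theorem 1.** Let $\lambda|u|\ge1$, $\Sigma\succeq\lambda^2\mathbb I_2$ and $\Gamma<\infty$. There is a flow $b=-\beta(x_1,x_2)e_3$ with $\beta\ge0$, admissible for $\varphi_{p,K}$, such that

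$$
C(b)\ge C_0+\log\Gamma-O(1). \tag{8}
$$

*Proof.* Let $c_0>0$ be an absolute constant fixed below. If $c_0s\Gamma<1$, then $\Gamma\le1/c_0$ and the uniform flow suffices by (4). Otherwise, choose the integer $n\ge0$ with $4^n\le c_0s\Gamma<4^{n+1}$.

*The flow.* Put $\ell_0=1$ and, for $0\le k\le n$,

$$
\Lambda_k=\Gamma\,2^{k-n-2},\qquad \ell_{k+1}=\tfrac12e^{-\Lambda_k}\ell_k .
$$

The level-$0$ squares are the unit squares centered at the points of $\mathbb Z^2$. A level-$k$ square has side $\ell_k$, and its *core* is the concentric square of side $2\ell_{k+1}$. For $k<n$, the four quarters of the core are level-$(k+1)$ squares. The cores at level $n$ are the *jets*. They cover the area fraction

$$
\theta=\exp\Big(-2\sum_{k=0}^n\Lambda_k\Big)\ge e^{-\Gamma}.
$$

On each jet, let $\beta$ be a copy of one smooth, compactly supported bump with $0\le\beta\le s/(e\theta)$ and mean $s/(2e\theta)$. Set $\beta=0$ elsewhere. Then $\beta/s\le e^{\Gamma-1}\le K$. By periodicity, the mean of $(\beta/s)^p$ on any axis-parallel unit square is at most

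$$
e^{-p}\theta^{1-p}\le e^{-p+\Gamma(p-1)}\le1 .
$$

The flow is therefore admissible. A level-$k$ square carries the flux $q_k=4^{-k}s/(2e)$. Put $M_k=q_k(1+\Lambda_k)$.

*The displacement.* Release the molecule at the center $X$ of a jet. Its horizontal motion $B_t$ is a planar Brownian motion. Its height is

$$
1-A(t)+W^{(3)}_t,\qquad A(t)=\int_0^t\beta(B_r)\,dr,
$$

with $W^{(3)}$ independent of $B$. We continue these processes after absorption.

Set $\ell_k=2^{-k}$ for $k<0$. For $k\le n+1$, let $\tau_k$ be the exit time of $B$ from the disc $D_k$ with center $X$ and radius $4\ell_k$. Appendix B proves that

$$
\mathbb P\big(A(\tau_k)-A(\tau_{k+1})\ge\gamma M_k\ \big|\ B_t,\ t\le\tau_{k+1}\big)\ge\gamma,\qquad0\le k\le n, \tag{9}
$$

with an absolute $\gamma\in(0,1)$ that does not depend on $c_0$. Take $c_0=\gamma/(16e)$. Then

$$
\gamma M_k\ge\frac{\gamma s\Gamma}{8e}\,2^{-k-n}\ge2^{n-k+1}.
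$$

Let $0\le j\le n$. If $A(\tau_j)\ge2^{n-j+1}$ and $W^{(3)}_{\tau_j}<2^{n-j}$, the molecule is absorbed before $\tau_j$. Since $\mathbb E\tau_j=8\ell_j^2\le8\cdot4^{-j}$, Chebyshev's inequality shows that the second condition fails with probability at most $8\cdot4^{-n}$. Applying (9) successively for $j=n,\dots,k$ gives

$$
\mathbb P(|Y-X|\ge4\ell_k)\le(1-\gamma)^{n-k+1}+8(n+1)4^{-n},\qquad0\le k\le n. \tag{10}
$$

For $k<0$ we use only $A\ge0$. The reflection principle and Brownian scaling give

$$
\mathbb P(|Y-X|\ge4\ell_k)\le\mathbb P\Big(\min_{t\le\tau_k}W^{(3)}_t\ge-1\Big)\le\mathbb E\,\tau_k^{-1/2}\lesssim2^k. \tag{11}
$$

Let $\nu$ be the least integer $i\ge0$ with $|Y-X|<4\ell_{n-i}$. Summing (10) and (11) yields $\mathbb E\nu\lesssim1$.

*The input.* The ellipse $\mathcal E=\{x:x^{\mathsf T}\Sigma^{-1}x\le1\}$ contains the unit disc, and $xx^{\mathsf T}\preceq\Sigma$ for $x\in\mathcal E$. By averaging, some translate of $\mathcal E/8$ contains at least $|\mathcal E|/64$ integer points. Taking differences shows that $\mathcal E/4$ does too. The level-$0$ squares centered in $\mathcal E/4$ lie in $\mathcal E$, because $\frac14+\frac1{\sqrt2}<1$.

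Let $X$ be uniform on the jet centers in these squares. It satisfies the covariance constraint, and

$$
H(X)\ge\tfrac12\log\det\Sigma+n\log4-O(1).
$$

Given $(Y,\nu)$, only $O(4^\nu)$ jet centers are possible. Also $H(\nu)=O(1)$, because $\nu$ is a nonnegative integer with bounded mean. Hence

$$
H(X\mid Y)\le H(\nu)+\mathbb E\nu\,\log4+O(1)=O(1).
$$

Since $4^n\gtrsim s\Gamma$, this proves (8). ∎

### B. Upper Bound

The converse covers every admissible flow, including flows with vortices or backflow.

**Theorem 2.** For every cost $\varphi$ with $\Theta<\infty$ and all $\lambda$, $u$, $\Sigma$,

$$
C_\varphi\le\frac12\log\det\Big(\mathbb I_2+\frac\Sigma{\lambda^2}\Big)+\log\max\{1,\lambda|u|\}+\log\Theta+O(1). \tag{12}
$$

*Proof.* Let $b$ be admissible and put $U=\max\{1,s\}$. Since $\varphi$ is nondecreasing, (3) also holds with $U$ in place of $s$.

Fix a finite measurable partition $\{A_i\}$ of the output space, and let $\widehat Y$ be the index of the part containing $Y$. By the strong Markov property and elliptic regularity, the functions $f_i(z)=\mathbb P_z(Y\in A_i)$ satisfy $\mathcal Lf_i=0$ in $\{x_3>0\}$. They sum to one.

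For a unit grid square $R$, set $\pi_i=\sup_{x\in R}f_i(x,1)$. The balls of radius $1/2$ centered on $R\times\{1\}$ lie in a union $V$ of four unit cubes above the receiver. By (7) and (3),

$$
\sum_i\pi_i\lesssim U\Theta\int_V\Big(\sum_if_i\Big)\big(1+\varphi(|b|/U)\big)\le8U\Theta .
$$

Each output law $(f_i(x,1))_i$ with $x\in R$ has divergence at most $\log\sum_i\pi_i$ from the law proportional to $(\pi_i)_i$. This is the standard bound of mutual information by maximal leakage [15]. If $J=\lfloor X\rfloor\in\mathbb Z^2$ labels the square containing $X$, then

$$
I(X;\widehat Y)\le H(J)+I(X;\widehat Y\mid J)\le H(J)+\log(U\Theta)+O(1).
$$

Given $J$, let $\widetilde X$ be uniform on its square. Then $H(J)=h(\widetilde X)$ and $\mathbb E[\widetilde X\widetilde X^{\mathsf T}]\preceq2\Sigma+4\mathbb I_2$. The Gaussian maximum-entropy bound gives $H(J)\le\frac12\log\det(\mathbb I_2+\Sigma)+O(1)$. Taking the supremum over partitions, inputs and flows proves (12). ∎

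The two bounds match.

**Corollary 1.** If $\lambda|u|\ge1$ and $\Sigma\succeq\lambda^2\mathbb I_2$, then $C_{\rm VD}=C_0+O(1)$, and (2) holds for all $1\le p<\infty$ and $1\le K\le\infty$. Both sides of (2) are infinite when $(p,K)=(1,\infty)$.

*Proof.* For $\varphi_{p,K}$, the substitution $v=e^t$ gives

$$
\Theta=1+\int_0^{\log K}\big(1+(p-1)t\big)e^{-(p-1)t}\,dt\le1+\min\Big\{\log K,\frac2{p-1}\Big\}\le2\Gamma .
$$

Since $\mathbb I_2+\Sigma/\lambda^2\preceq2\Sigma/\lambda^2$, Theorems 1 and 2 give $C_{p,K}=C_0+\log\Gamma+O(1)$ whenever $\Gamma<\infty$. The remaining case follows by letting $K\to\infty$. Finally, $C_0\le C_{\rm VD}\le C_{1,1}=C_0+O(1)$. ∎

In particular, take $p=2$ and $K=\infty$. In the regime of Corollary 1, no flow within the local kinetic energy of the uniform drift exceeds the upper bound of [4] by more than an absolute constant.

### C. The Threshold for Bounded Capacity

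For $\alpha\ge0$, let $\varphi_\alpha(v)=v(1+\log^+v)^\alpha$. At $\alpha=1$, the flows of Theorem 1 cost a factor of order $\Gamma$ and gain a factor of order $\Gamma$ in the number of usable positions. This might suggest that the capacity stays bounded there. It does not, because a jet can draw in the surrounding fluid and pull escaping molecules back.

**Lemma 3.** Let $\lambda=1$ and $\Psi(v)=v\log(e+v)$. For all $R,\varepsilon\in(0,1)$ there is a flow, compactly supported in the cylinder $\{x_1^2+x_2^2<R^2\}$, such that

$$
\int_{\mathbb R^3}\Psi(|b|)\le\varepsilon,\qquad\mathbb P(|Y|<R\mid X=0)\ge1-\varepsilon .
$$

The construction is in Appendix C.

**Theorem 3.** For all $\lambda$, $u$ and $\Sigma$, the quantity $C_{\varphi_\alpha}$ is finite if and only if $\alpha>1$.

*Proof.* For $\alpha>1$,

$$
\Theta=1+\int_0^\infty\frac{1+\alpha\log(1+t)}{(1+t)^\alpha}\,dt<\infty,
$$

so Theorem 2 applies.

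For $\alpha\le1$, there is a constant $c_s\ge1$, depending on $s$, with $\varphi_\alpha(v/s)\le c_s\Psi(v)$ for all $v$. Given $n\ge2$, choose $n$ disjoint discs of a common radius $R<1$ in $\{x:x^{\mathsf T}\Sigma^{-1}x\le1\}$. Over each disc, place a translate of the flow of Lemma 3 with $\varepsilon=1/(c_sn)$. The supports are disjoint and the total cost is at most one, so the sum is admissible.

In Appendix C the successful paths never leave their own cylinder, so the other jets do not affect them. Let $X$ be uniform on the $n$ centers. It satisfies the covariance constraint, and $Y$ identifies it with error probability at most $1/2$. Fano's inequality gives $I(X;Y)\ge\frac12\log n-\log2$, and $n$ is arbitrary. ∎

## V. Conclusion

For $\lambda|u|\ge1$ and $\Sigma\succeq\lambda^2\mathbb I_2$, we have found, within an absolute constant, how far the 3D VDFAP capacity can be raised by reshaping a steady incompressible flow under local $L^p$ and peak constraints. The gain is bounded at equal kinetic energy and doubly logarithmic in the peak speed at equal mean speed. Among the costs $\varphi_\alpha$, the capacity is bounded exactly when $\alpha>1$.

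The absolute constants have not been optimized, and we do not claim that uniform drift is exactly optimal under any budget. Our jets are extremely thin, so they describe the limits of the continuum model and are not proposed as devices. Matching bounds for narrower inputs or weaker drift, and the case of time-dependent flows, are not addressed here.

## References

[1] K. V. Srinivas, A. W. Eckford, and R. S. Adve, "Molecular communication in fluid media: The additive inverse Gaussian noise channel," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, pp. 4678–4692, 2012.

[2] Y.-C. Lee, C.-C. Chen, P.-C. Yeh, and C.-H. Lee, "Distribution of first arrival position in molecular communication," in *Proc. IEEE ISIT*, 2016, pp. 1033–1037.

[3] N. Pandey, R. K. Mallik, and B. Lall, "Molecular communication: The first arrival position channel," *IEEE Wireless Commun. Lett.*, vol. 8, no. 2, pp. 508–511, 2019.

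[4] Y.-F. Lo, Y.-C. Lee, and M.-H. Hsieh, "Capacity bounds for vertically-drifted first arrival position channels under a covariance constraint," arXiv:2305.02706, 2023.

[5] Y.-C. Lee, Y.-F. Lo, J.-M. Wu, and M.-H. Hsieh, "Characterizing first arrival position channels: Noise distribution and capacity analysis," *IEEE Trans. Commun.*, vol. 72, no. 7, pp. 4010–4025, 2024.

[6] Y.-C. Lee, "Capacity scaling laws for boundary-induced drift-diffusion noise channels," arXiv:2602.07866, 2026.

[7] P.-C. Chou, Y.-C. Lee, C.-A. Yang, C.-H. Lee, and P.-C. Yeh, "Field-assisted molecular communication: Girsanov-based channel modeling and dynamic waveform optimization," arXiv:2603.27523, 2026.

[8] M. Kontovourkis, "On elliptic equations with low-regularity divergence-free drift terms and the steady-state Navier–Stokes equations in higher dimensions," Ph.D. dissertation, Univ. of Minnesota, 2007.

[9] P. Bella and M. Schäffner, "Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations," *Comm. Pure Appl. Math.*, vol. 74, 2021.

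[10] D. Albritton and H. Dong, "Regularity properties of passive scalars with rough divergence-free drifts," arXiv:2107.12511, 2021.

[11] P. Hassanzadeh, G. P. Chini, and C. R. Doering, "Wall to wall optimal transport," *J. Fluid Mech.*, vol. 751, 2014.

[12] E. Hess-Childs, R. Raquépas, and K. Rowan, "Divergence-free drifts decrease concentration," arXiv:2503.16723, 2025.

[13] M. Solomyak, "Piecewise-polynomial approximation of functions from $H^\ell((0,1)^d)$, $2\ell=d$, and applications to the spectral theory of the Schrödinger operator," *Israel J. Math.*, vol. 86, 1994.

[14] J. Moser, "A sharp form of an inequality by N. Trudinger," *Indiana Univ. Math. J.*, vol. 20, pp. 1077–1092, 1971.

[15] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[16] H. Schlichting, "Laminare Strahlausbreitung," *Z. Angew. Math. Mech.*, vol. 13, 1933.

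## Appendix A: Proof of Lemma 2

We use an iteration of De Giorgi type. Let $\eta\in(0,1)$ be a small absolute constant and put $m=\eta/\Theta\le\eta$. Suppose, for a contradiction, that

$$
U\int_{B_1\cap\{f>1/4\}}\big(1+\varphi(|b|/U)\big)\le m/4. \tag{13}
$$

Write $S_\rho=\partial B_\rho$. Let $T$ be the set of radii $\rho\in(1/2,1)$ for which

$$
U\int_{S_\rho\cap\{f>1/4\}}\big(1+\varphi(|b|/U)\big)\le m .
$$

Markov's inequality gives $|T|\ge1/4$. For $k\ge0$, define

$$
l_k=\tfrac12-2^{-k-2},\qquad g_k=(f-l_k)_+,\qquad E_k(\rho)=\int_{B_\rho}|\nabla g_k|^2 .
$$

Each $E_k$ is nondecreasing and absolutely continuous, with $E_k'(\rho)=\int_{S_\rho}|\nabla g_k|^2$. Moreover $E_{k+1}\le E_k$. Statements involving $E_k'$ are meant for almost every $\rho$.

*The energy inequality.* Since $\mathcal Lf=0$ and $\operatorname{div}b=0$, the Lipschitz field $g_k\nabla f+g_k^2b$ has divergence $|\nabla g_k|^2$. Hence

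$$
E_k(\rho)\le\Big(E_k'(\rho)\int_{S_\rho}g_k^2\Big)^{1/2}+\int_{S_\rho}wg_k^2. \tag{14}
$$

Call $\rho\in T$ *$k$-good* if $\int_{S_\rho\cap\{f>l_k\}}w\le m4^{-k}$. By (6), every $\rho\in T$ is $0$-good. At a $k$-good radius, Lemma 1 and (14) give

$$
E_k\le h_kE_k',\qquad h_k=c_1\big(\sqrt m\,2^{-k}+m\,\omega(4^{-k})\big),
$$

with $c_1$ absolute. Consequently,

$$
E_k(\rho)\le e^{-t}E_k(\rho')\quad\text{if the $k$-good radii in $(\rho,\rho')$ have measure at least }th_k. \tag{15}
$$

By (5), $\sum_kh_k\lesssim\sqrt\eta$. For small $\eta$ we can therefore choose radii $1>\rho_0>\rho_1>\dots>1/2$ with

$$
\begin{aligned}
|T\cap(\rho_0,1)|&=\tfrac1{16},\qquad |T\cap(\rho_1,\rho_0)|=16h_0,\\
|T\cap(\rho_{k+1},\rho_k)|&=2^{-k-5}+4h_k\qquad(k\ge1),
\end{aligned}
$$

because these measures sum to less than $1/4$. We claim that

$$
E_{k-1}(\rho_k)\le m\,32^{-k-1}\qquad\text{for all }k\ge1. \tag{16}
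$$

*The first step.* Since $g_0\le8$, inequalities (6) and (14) give $E_0\le8\sqrt{mE_0'}+64m$ on $T$. If $E_0(\rho_0)>128m$, then $E_0'\ge E_0^2/(256m)$ on $T\cap(\rho_0,1)$, and integration gives $1/E_0(\rho_0)\ge1/(2^{12}m)$. So $E_0(\rho_0)\le2^{12}m$ in either case. By (15),

$$
E_0(\rho_1)\le e^{-16}2^{12}m\le2^{-10}m,
$$

which is (16) for $k=1$.

*The induction step.* Assume (16) for some $k$. By Markov's inequality, $E_{k-1}'(\rho)\le m16^{-k}$ for all $\rho<\rho_k$ outside a set of measure at most $2^{-k-5}$. Take such a radius in $T$. We have $g_{k-1}\ge2^{-k-2}$ on $\{f>l_k\}$, so Lemma 1 with $y=1$ and (5) give

$$
\int_{S_\rho\cap\{f>l_k\}}w\le4^{k+2}\int_{S_\rho}wg_{k-1}^2\lesssim4^k\,m\Theta\,E_{k-1}'(\rho)\le\eta\,m4^{-k}.
$$

For small $\eta$, this radius is $k$-good. The $k$-good radii in $(\rho_{k+1},\rho_k)$ thus have measure at least $4h_k$. By (15),

$$
E_k(\rho_{k+1})\le e^{-4}E_k(\rho_k)\le\tfrac1{32}E_{k-1}(\rho_k).
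$$

This proves (16).

*The contradiction.* Letting $k\to\infty$ in (16) shows that $(f-\frac12)_+$ is constant on $B_{1/2}$. Since $f(0)=1$, we get $f\equiv1$ there. The left side of (13) is then at least $\pi/6>m/4$. ∎

## Appendix B: Vertical Displacement at One Level

We prove (9). Translate $X$ to the origin and put $R=4\ell_k$. The Green function of $\frac12\Delta$ in $D_k$ is

$$
G(x,y)=\frac1{2\pi}\log\Big(1+\frac{(R^2-|x|^2)(R^2-|y|^2)}{R^2|x-y|^2}\Big)\le\frac1\pi\log\frac{2R}{|x-y|}.
$$

For Brownian motion started at $x\in D_k$, write $a(x)=\mathbb E_xA(\tau_k)=\int_{D_k}G(x,y)\beta(y)\,dy$.

*Lower bound on the mean.* The core of the level-$k$ square containing $X$ lies in $D_{k+1}$ and carries the flux $q_k$. For $x,y\in\overline{D_{k+1}}$ we have $|x|,|y|\le R/2$ and $|x-y|\le Re^{-\Lambda_k}$. Hence, for $x\in\partial D_{k+1}$,

$$
a(x)\ge\frac{q_k}{2\pi}\log\Big(1+\frac9{16}e^{2\Lambda_k}\Big)\gtrsim M_k. \tag{17}
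$$

*Upper bound on the mean.* Let $\mu_x(r)$ be the integral of $\beta$ over the disc with center $x$ and radius $r$. For $0\le j\le n$, a disc of radius $r\le8\ell_j$ meets $O(1)$ level-$j$ squares, so $\mu_x(r)\lesssim q_j$. The pointwise bound on $\beta$ also gives $\mu_x(r)\lesssim q_nr^2/\ell_{n+1}^2$. Splitting the following integral at the radii $8\ell_j$, we get for every $x\in D_k$

$$
a(x)\le\frac1\pi\int_0^{8\ell_k}\mu_x(r)\frac{dr}r\lesssim q_n+\sum_{j=k}^nq_j(\Lambda_j+\log2)\lesssim M_k.
$$

The last step uses $M_{j+1}\le M_j/2$.

*Second moment.* The Markov property gives Kac's bound

$$
\mathbb E_xA(\tau_k)^2=2\,\mathbb E_x\int_0^{\tau_k}\beta(B_t)\,a(B_t)\,dt\le2(\sup a)^2\lesssim M_k^2 .
$$

With (17), the Paley–Zygmund inequality yields $\mathbb P_x(A(\tau_k)\ge\gamma M_k)\ge\gamma$ for all $x\in\partial D_{k+1}$, where $\gamma$ is absolute. The strong Markov property at $\tau_{k+1}$ gives (9). None of these estimates uses the choice of $n$. ∎

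## Appendix C: Construction of the Entraining Jet

We prove Lemma 3. Use the cylindrical radius $r$ and the downstream coordinate $\zeta=1-x_3$. The molecule starts at $r=\zeta=0$ and is absorbed at $\zeta=1$.

The parameters are chosen in this order: $m>0$ small, $N\ge1$ large, and $\Lambda_*$ large. For $|\zeta|\le2$, define

$$
\Lambda=\Lambda_*e^{-N\zeta},\qquad a=e^{-\Lambda},\qquad q=\frac m\Lambda,\qquad
\chi=\frac{r^2}{r^2+a^2},\qquad S=\frac{a^2}{(r^2+a^2)^2}.
$$

Then $q'=Nq$ and $a'/a=N\Lambda$. As $\Lambda_*\to\infty$, both $a$ and $q$ tend to zero uniformly.

Let $\xi(r,\zeta)\in[0,1]$ be a fixed smooth cutoff that equals one for $r\le R/2$, $|\zeta|\le1$ and is compactly supported in $\{r<R,\ |\zeta|<2\}$. Define the flow through a Stokes stream function:

$$
\psi=q\chi\xi,\qquad b_\zeta=\frac{\partial_r\psi}r,\qquad b_r=-\frac{\partial_\zeta\psi}r .
$$

This field is divergence-free. It is smooth on the axis because $\psi$ is a smooth function of $(r^2,\zeta)$ that vanishes at $r=0$. Where $\xi=1$, we have $b_\zeta=2qS$. This is the radial profile of Schlichting's round jet [16], although our flux and width vary differently along the axis.

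*The cost.* Since $\partial_\zeta\chi=-2N\Lambda\chi(1-\chi)=-2N\Lambda r^2S$, we have $|b|\le b_1+b_2$ on the support, where

$$
b_1=2S(q+Nmr),\qquad b_2=c_{N,R}\,q/r,
$$

and $c_{N,R}$ depends only on $N$ and $R$. For large $\Lambda_*$, we have $b_1\le a^{-2}$ and hence $\log(e+b_1)\le3\Lambda$. On each horizontal plane,

$$
\int\Psi(b_1)\le3\Lambda\,(2\pi q+\pi^2Nma)=6\pi m+o(1)\qquad(\Lambda_*\to\infty).
$$

Also $\int\Psi(b_2)\to0$ uniformly in $\zeta$, because $\Psi(1/r)$ is integrable on the unit disc. Since $\Psi(v+v')\le4\Psi(v)+4\Psi(v')$, we conclude that

$$
\int_{\mathbb R^3}\Psi(|b|)\le96\pi m+o(1). \tag{18}
$$

*A supermartingale.* Consider the tube $\Omega=\{|\zeta|<1,\ r<a^{3/4}\}$. For large $\Lambda_*$, we have on $\Omega$

$$
\xi=1,\qquad b_\zeta\ge\frac q{2a}\ge N. \tag{19}
$$

Put

$$
y=r/a,\qquad P=\log(1+y^2)=-\log(1-\chi),\qquad\kappa=Nq/2,\qquad F=\kappa P .
$$

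The identity $b\cdot\nabla(q\chi)=0$ gives $b\cdot\nabla P=-2q'y^2S=-4\kappa y^2S$. The horizontal Laplacian of $P$ is $4S$, and $(\partial_rP)^2=4y^2S$. Using $q\kappa'=2\kappa^2$, we obtain

$$
e^{-F}\mathcal Le^F=S\big(2\kappa+4\kappa^2P-2\kappa^2y^2\big)+\tfrac12\big(F_{\zeta\zeta}+F_\zeta^2\big). \tag{20}
$$

On $\Omega$, for large $\Lambda_*$, we have $\kappa\le1$, $P\le\Lambda$, $|P_\zeta|\le2N\Lambda$ and $|P_{\zeta\zeta}|\lesssim N^2\Lambda^2$. The last term of (20) is thus $O(N^2\Lambda^2)$. For large $\Lambda_*$, it is smaller than

$$
\tfrac12\kappa^2(1+y^2)S=\frac{\kappa^2}{2(r^2+a^2)}\ge\frac{N^2m^2e^{3\Lambda/2}}{16\Lambda^2}.
$$

Since $4P\le y^2+4$ and $\kappa\to0$ uniformly, (20) gives

$$
\mathcal Le^F\le e^FS\big(3\kappa-\tfrac12\kappa^2y^2\big).
$$

The right side is positive only if $y^2<6/\kappa$. In that case $e^F\le(1+6/\kappa)^\kappa\le4/3$ once $\kappa$ is small. Therefore $\mathcal Le^F\le4\kappa S=Nb_\zeta$ throughout $\Omega$. The nonnegative function

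$$
V=e^F+N(1-\zeta)
$$

consequently satisfies $\mathcal LV\le0$ on $\Omega$.

*The exit probabilities.* The molecule leaves the bounded set $\Omega$ almost surely. It starts with $V=1+N$. On the side wall $r=a^{3/4}$, we have $P\ge\Lambda/2$ and so $V\ge e^{Nm/4}$. By optional stopping, the molecule exits through the side wall with probability at most $(1+N)e^{-Nm/4}$.

By (19), $\mathcal Le^{-2N\zeta}\le0$ on $\Omega$, so the molecule exits through $\zeta=-1$ with probability at most $e^{-2N}$. In every other case it reaches the receiver without leaving the tube, and then $|Y|<R$.

Choose $m$ with $96\pi m\le\varepsilon/2$. Next choose $N$ with $(1+N)e^{-Nm/4}+e^{-2N}\le\varepsilon$. Finally, take $\Lambda_*$ so large that all the estimates above hold and the remainder in (18) is at most $\varepsilon/2$. ∎
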